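\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathsf P}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tO}{\widetilde O}

\title{Agnostic Learning of Multivariate Log-concave Densities\\ Under Local Differential Privacy:\\ The Trade-off Between Rounds and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

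\begin{abstract}
We determine, up to logarithmic factors, how many users are needed to learn a log-concave density on $\R^d$ to total variation distance $\alpha$ under $\eps$-local differential privacy (LDP), for every fixed dimension $d\ge2$ and every fixed number $r$ of rounds. For bounded-parameter densities the answer is $\eps^{-2}\alpha^{-\kappa}$, where
\[
\kappa=\max\Big\{d+2,\ \frac{d+1}{1-q^r}\Big\},\qquad q=\frac{d-1}{3d+1}.
\]
Thus non-interactive protocols attain the best exponent exactly when $d\le3$. In general, $\log_3d+O(1)$ rounds are necessary and sufficient to attain it. Our learner is agnostic, runs in polynomial time, and takes one short message from each user. Our lower bound holds for isotropic densities, even if users may speak in every round. Both bounds come from the cost of finding the orientation of the sharp edges of a density.
\end{abstract}

\section{Introduction}

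Log-concave densities are a standard model in shape-constrained estimation. They include Gaussians, products of exponentials, and uniform distributions on convex bodies, and they can be learned with no smoothness assumption. Without privacy, total variation error $\alpha$ in a fixed dimension $d$ costs $\widetilde\Theta(\alpha^{-(d+4)/2})$ samples~\cite{DKS17,KDR19}. Since data seldom follow a model exactly, one also wants \emph{agnostic} guarantees, which compare the learner's error with that of the best density in the class.

Under \emph{local differential privacy} (LDP)~\cite{KLNRS11,DJW18}, each sample stays with its owner and the server sees only randomized messages. Here the number of \emph{rounds} is a resource alongside the number of users. A \emph{non-interactive} protocol has one round and is the simplest to deploy. With more rounds, the server can adapt its questions to earlier answers. For the classical smoothness classes this does not improve the minimax rate of density estimation~\cite{DJW18,GK21}.

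Afzali, Ashtiani and Sabato~\cite{AAS26} recently showed that structured \emph{univariate} densities have LDP learners that are at once sample-efficient, agnostic, fast and non-interactive. For log-concave densities their learner uses $\tO(\eps^{-2}\alpha^{-3})$ users. It relies on one hierarchy of intervals that suits every density on the line. In higher dimensions a density can drop abruptly across an unknown curved surface, and the useful test sets depend on that surface. This leads to the following questions:

\begin{quote}
How many users does it take to learn a multivariate log-concave density under LDP? Can a sample-optimal learner be non-interactive, and if not, how many rounds does it need?
\end{quote}

\paragraph{Summary of our contribution}
We answer both questions in every fixed dimension, by finding the sample complexity for each number of rounds up to logarithmic factors. One round is enough in dimensions two and three. From dimension four on, non-interactive protocols need polynomially more users, and the number of rounds needed for the best rate grows logarithmically with the dimension. A polynomial-time agnostic learner achieves the entire trade-off.

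\paragraph{Paper organization}
Section~\ref{sec:setting} defines the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:related} reviews earlier work. After the preliminaries in Section~\ref{sec:prelims}, Section~\ref{sec:refine} develops a one-round procedure that improves a given estimate, and Section~\ref{sec:learner} iterates it. Section~\ref{sec:lower} presents the lower bound. The appendices contain the longer proofs.

\section{Locally private agnostic learning in rounds}\label{sec:setting}

There are $n$ users, and user $i$ holds a point $X_i\in\R^d$. Throughout, $\eps\in(0,1]$.

\begin{definition}[$r$-round local differential privacy]
In each round of an $r$-round protocol, the users simultaneously send messages from a countable set. The law of a user's message depends only on that user's point, the public coins, and the messages of earlier rounds. The server computes its output from the transcript. The protocol is $\eps$-LDP if, for every value of the public coins, changing one user's point changes the probability of each transcript by a factor of at most $e^\eps$. It is non-interactive if $r=1$.
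\end{definition}

Suppose that the points are i.i.d.\ from an arbitrary distribution $P$. A protocol is a \emph{$(C,\alpha,\beta)$-agnostic learner} for a class $\mathcal F$ if, with probability at least $1-\beta$, its output $\widehat P$ satisfies
\[
\dtv(\widehat P,P)\le C\inf_{f\in\mathcal F}\dtv(f,P)+\alpha .
\]
The output need not lie in $\mathcal F$. As on the line~\cite{AAS26}, pure privacy forces us to bound the parameters.

\begin{definition}[Bounded-parameter log-concave densities]
Let $R\ge0$ and $0<\sigma_{\min}\le\sigma_{\max}$. The class $\cL=\cL_d(R,\sigma_{\min},\sigma_{\max})$ consists of the densities $f=e^{-V}$, with $V:\R^d\to\R\cup\{\infty\}$ convex, whose mean $\mu$ and covariance $\Sigma$ satisfy $|\mu|\le R$ and $\sigma_{\min}^2I\preceq\Sigma\preceq\sigma_{\max}^2I$. A density is \emph{isotropic} if $\mu=0$ and $\Sigma=I$.
\end{definition}

We regard $d\ge2$, $r$, $R$, $\sigma_{\min}$ and $\sigma_{\max}$ as fixed, and constants may depend on them. The symbols $\tO$ and $\widetilde\Theta$ also hide fixed powers of $\log(2/\alpha)$.

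\section{Main results and contributions}\label{sec:results}

Define
\[
q:=\frac{d-1}{3d+1},\qquad \kappa(d,r):=\max\Big\{d+2,\ \frac{d+1}{1-q^r}\Big\}.
\]

\begin{theorem}[Upper bound, informal version of~\ref{thm:upper}]
The class $\cL$ has a polynomial-time, $r$-round, $\eps$-LDP $(C_d,\alpha,0.1)$-agnostic learner with $\tO(\eps^{-2}\alpha^{-\kappa(d,r)})$ users, where $C_d$ depends only on $d$.
\end{theorem}

\begin{theorem}[Lower bound, informal version of~\ref{thm:lower}]
Every $r$-round $\eps$-LDP learner for isotropic log-concave densities needs $\Omega(\eps^{-2}\alpha^{-\kappa(d,r)})$ users, even in the realizable case and with unlimited computation.
\end{theorem}

These matching bounds have two main consequences.
\begin{itemize}
\item \textbf{Non-interactive learning.} The one-round exponent is $d+2$ for $d\le3$ and $(3d+1)/2$ for $d\ge3$. At $d=1$ the formula gives the exponent $3$ of~\cite{AAS26}. For comparison, a private histogram with cells of side $\alpha$ has exponent $2d+2$.
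\item \textbf{Round complexity.} The exponent decreases strictly with each added round until it reaches $d+2$. This happens at
\[
r^*(d)=\Big\lceil \log(d+2)\Big/\log\tfrac{3d+1}{d-1}\Big\rceil=\log_3d+O(1).
\]
So the best exponent takes one round for $d\le3$, two for $4\le d\le9$, and three for $10\le d\le29$.
\end{itemize}

The exponents have a geometric explanation. The smooth part of a density costs $\eps^{-2}\alpha^{-(d+2)}$ users. A sharp edge must be resolved on \emph{plates} of thickness $\alpha$ and width $\sqrt\alpha$. Each plate has mass about $\alpha^{(d+1)/2}$, so $\eps^{-2}\alpha^{-(d+1)}$ users can measure all plates if their tilts are known to within $\sqrt\alpha$. An earlier estimate of accuracy $\delta$ reveals the tilts only to within $\sqrt\delta$. This leaves $(\delta/\alpha)^{(d-1)/2}$ candidate tilts, among which the users must be divided. Hence one round improves the accuracy from $\delta$ to $\alpha$ with about
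\begin{equation}\label{eq:step}
\eps^{-2}\Big(\alpha^{-(d+2)}+\alpha^{-(d+1)}(\delta/\alpha)^{(d-1)/2}\Big)
\end{equation}
users. Balancing this cost over $r$ rounds gives $\kappa(d,r)$. We prove that \eqref{eq:step} suffices for every log-concave density, and that the resulting exponent cannot be improved by any protocol.

Unlike the univariate results of~\cite{AAS26}, ours do not cover mixtures and do not track the dependence on the parameter range. The degree of the polynomial running time depends on $d$.

\section{Related Work}\label{sec:related}

The closest work is~\cite{AAS26}, which handles $d=1$, including mixtures, by fitting piecewise polynomials to private synthetic data. Earlier LDP density estimators assume Sobolev, Besov or Lipschitz regularity~\cite{DJW18,BDKS20,GK21} and are non-interactive. Liu, Chang and Hu~\cite{LCH26} give further smooth settings in which interaction does not help. We know of no earlier sharp non-interactive or bounded-round rate for multivariate log-concave densities.

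Without privacy, the minimax theory of log-concave estimation is developed in~\cite{KS16,DKS17,KDR19}, and efficient estimators appear in~\cite{DLS19,ADSSV19}. Two features of our learner have precedents in non-private regression. D\"umbgen~\cite{Dum03} obtains confidence bands for convex curves from local averages. Kur and Putterman~\cite{KP22} fit affine functions on polynomially many simplices and reconcile the fits by a convex program. The parabolic shape of our plates, and the use of shears, come from curvelets and shearlets~\cite{CD04,GL07}.

Interaction is known to help under LDP for masked parities~\cite{KLNRS11}, convex learning~\cite{DF20}, sparse mean estimation~\cite{ACST22} and quadratic functionals~\cite{BRS23}. Joseph, Mao and Roth~\cite{JMR20} separate consecutive numbers of rounds using pointer chasing. Our lower bound follows the round-by-round pattern of pointer-chasing arguments~\cite{NW93}, with the position and tilt of an edge serving as the pointer. It also uses Assouad's method for local privacy~\cite{DJW18} and the classical Plancherel identity for the Radon transform~\cite{Nat86}.

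\section{Preliminaries}\label{sec:prelims}

We write $f(S)=\int_Sf$, and $|S|$ for the volume of $S$. The total variation norm is $\|\cdot\|_1$, so $\dtv(P,P')=\frac12\|P-P'\|_1$. A number is \emph{dyadic} if it is an integer power of $2$. A function is \emph{log-affine} if it is the exponential of an affine function.

\subsection{Log-concave and convex functions}

The following standard bounds come from the isotropic case by a change of variables. See~\cite{KS16} for the first and~\cite[Theorem~5.14]{LV07} for the second.

\begin{lemma}[Envelope bounds]\label{lem:env}
There is a constant $B\ge e$ such that every $f\in\cL$ with mean $\mu$ satisfies $f(x)\le Be^{-|x|/B}$ for all $x$, and $f(x)\ge1/B$ whenever $|x-\mu|\le1/B$.
\end{lemma}

We write $\Delta_v\psi(x)=\psi(x+v)+\psi(x-v)-2\psi(x)$.

\begin{lemma}[Second differences]\label{lem:diff}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
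\item Let $\psi$ be convex, and let $\psi_0\le\psi$ be affine with $\psi_0(x)=\psi(x)$. Then $0\le\psi-\psi_0\le\sum_i\Delta_{v_i}\psi(x)$ on $x+\operatorname{conv}\{\pm v_1,\dots,\pm v_k\}$.
\item If $\psi$ is $M$-Lipschitz on $[p-t,p'+t]\subset\R$, then $\big|\int_p^{p'}\Delta_t\psi\big|\le2Mt^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), the function $\psi-\psi_0$ is convex and nonnegative, and its values at $x\pm v_i$ add up to $\Delta_{v_i}\psi(x)$. For (2), let $D(s)=\psi(s+t)-\psi(s)$. The integral equals $\int_{p'-t}^{p'}D-\int_{p-t}^pD$, and $|D|\le Mt$.
\end{proof}

\subsection{Locally private frequencies}

Our only privacy primitive is Hadamard randomized response~\cite{ASZ19,CKS19}.

\begin{lemma}[Frequency oracle]\label{lem:oracle}
Let $S_1,\dots,S_k$ be disjoint sets. There is a non-interactive $\eps$-LDP protocol with $n$ users and $O(\log 2k)$ bits per user that, with probability at least $1-\beta$, estimates every $P(S_l)$ to within $6\sqrt{\log(2k/\beta)/(n\eps^2)}$.
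\end{lemma}
\begin{proof}
A user writes the index $v$ of the set containing their point in binary, with $v=0$ if there is none. They send a uniform bit string $u$ and the sign $(-1)^{\langle u,v\rangle}$, flipped with probability $1/(e^\eps+1)$. This is $\eps$-LDP. The reported sign times $(-1)^{\langle u,l\rangle}\frac{e^\eps+1}{e^\eps-1}$ has mean $P(S_l)$ and magnitude at most $4/\eps$. Apply Hoeffding's inequality and a union bound.
\end{proof}

\section{One round of locally private refinement}\label{sec:refine}

This section gives a one-round protocol that receives a \emph{pilot} estimate $g\ge0$ of accuracy about $\delta$ and returns an estimate of accuracy about $\alpha$. We first show that $d+1$ masses certify a pointwise lower bound on a log-concave function. We then use the pilot to decide which masses to measure. Finally, we combine the lower bounds by a linear program.

\subsection{Certified minorants}

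Let $p_0=(-1,\dots,-1)\in\R^d$ and $p_i=p_0+2d\,e_i$ for $1\le i\le d$. The convex hull of these points contains $[-1,1]^d$.

\begin{definition}[Probes and halo]
Let $Q=x_Q+T[-\frac12,\frac12)^d$ with $T$ invertible. Its \emph{probes} are the translates $Q_i=Q+Tp_i$ for $0\le i\le d$. Its \emph{halo} is $Q^+=x_Q+T[-2d,2d]^d$, which contains $Q$ and all its probes.
\end{definition}

If $\ell$ is log-affine, then $\log\ell(Q+Tp)$ is affine in $p$, with the same slope as $\log\ell(x_Q+Tp)$. Hence any positive $m_0,\dots,m_d$ determine a unique log-affine $\ell$ with $\ell(Q_i)=m_i$ for all $i$, and this $\ell$ satisfies $\ell(Q)\le\max_im_i$.

\begin{lemma}[Comparison principle]\label{lem:compare}
Let $f$ be log-concave and $\ell$ log-affine. If $f(Q_i)\ge\ell(Q_i)$ for all $i$, then $f\ge\ell$ on $Q$.
\end{lemma}
\begin{proof}
We may assume $x_Q=0$ and $T=I$. Suppose $f(x)<\ell(x)$ for some $x\in Q$. The set $\{f\ge\ell\}$ is convex and misses $x$, so it lies in a halfspace $\{u:\langle v,u-x\rangle\le0\}$ with $v\ne0$. Some $p_i$ satisfies $\langle v,p_i\rangle\ge\sum_l|v_l|$. Almost every $u\in Q_i$ then has $\langle v,u-x\rangle>0$, and therefore $f(u)<\ell(u)$. This contradicts $f(Q_i)\ge\ell(Q_i)$.
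\end{proof}

\subsection{Plates adapted to a pilot}\label{sec:plates}

Let $0<\alpha\le\delta\le1$, with $\alpha$ below a sufficiently small constant. Set
\[
\rho=\frac\alpha\delta,\quad L=\log\frac1\alpha,\quad \Lambda=2BL,\quad b=\frac1{5B\sqrt d},\quad h=\sqrt\alpha,\quad H=b\sqrt\delta .
\]

\emph{Frames, levels and columns.} Take the cubes of a grid of mesh $b/\sqrt d$ that meet the ball $\{|x|\le\Lambda\}$. For each ordered pair $(\Omega_0,\Omega)$ of these cubes, fix orthonormal coordinates $(y,z)\in\R^{d-1}\times\R$ in which the center of $\Omega_0$ is the origin and the center of $\Omega$ lies on the nonnegative $z$-axis. We call these coordinates a \emph{frame}. A \emph{level} is an integer $j$ with $j_0\le j\le J$, where $j_0=\lceil\log B\rceil$ and $J=\lceil L\rceil$. A \emph{column} is a half-open cube $A$ of the grid $h\mathbb Z^{d-1}$ contained in $[-b,b]^{d-1}$.

\emph{Estimated tilts.} For a frame and a level $j$, define
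\[
U[g](y)=\int_0^\infty\min\big\{1,(j+1+\log g(y,z))_+\big\}\,dz .
\]
This is a stable substitute for the height at which $g(y,\cdot)$ falls below $e^{-j}$. For each column $A$, let $\hat\theta_A\in\R^{d-1}$ have coordinates
\[
\frac1{H|A|}\int_A\big(U[g](y+He_i)-U[g](y)\big)\,dy,
\]
each clipped to $[-L^2,L^2]$.

\emph{Corrections to the tilts.} For a dyadic \emph{precision} $\lambda\in[\alpha,1]$, let $\Theta_\lambda$ be the union of the sets $a\lambda\mathbb Z^{d-1}\cap[-a,a]^{d-1}$ over dyadic $a\in[\alpha,4L^2]$. It has $O(L\lambda^{-(d-1)})$ elements, and
\begin{equation}\label{eq:net}
\min_{v\in\Theta_\lambda}\|v-v'\|_\infty\le\lambda(\alpha+\|v'\|_\infty)\qquad\text{whenever }\|v'\|_\infty\le2L^2 .
\end{equation}

\begin{definition}[Tilings and plates]
A \emph{tiling} is specified by a frame, a level, a dyadic thickness $w\in[\alpha,1]$, a precision $\lambda$, and a vector $v\in\Theta_\lambda$. Its \emph{plates} are the sets
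\[
\{(y,z):y\in A,\ lw\le z-\langle\theta,y\rangle<(l+1)w\},\qquad\theta=\hat\theta_A+v,
\]
that meet $\{|x|\le\Lambda\}$, where $A$ is a column and $l\in\mathbb Z$. The edge vectors of such a plate, which define $T$, are $h(e_i,\theta_i)$ for $i<d$ and $(0,w)$.
\end{definition}

Plates are labeled by their tilings, and $\lambda_Q$ denotes the precision of $Q$. For a fixed tiling and a fixed $i$, the probes $Q_i$ are pairwise disjoint. The next lemma says that some of the plates form an economical cover of $f$. Its proof is in Appendix~\ref{app:cover}.

\begin{lemma}[Economical cover]\label{lem:cover}
For every $f=e^{-V}\in\cL$ there is a set $\cG\subset\R^d$ and, for each $x\in\cG$, a plate $Q_x\ni x$ and a number $\eta(x)\in[0,1]$, such that the family $\cI=\{Q_x:x\in\cG\}$ satisfies:
\begin{enumerate}[label=(\arabic*)]
\item On $Q_x^+$ we have $|V-V(x)|\le1$, and $f\ge e^{-\eta(x)}\ell$ for a log-affine $\ell$ with $\ell(x)=f(x)$.
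\item $f(\R^d\setminus\cG)+\int_\cG f\eta=\tO(\alpha+\rho\|g-f\|_1)$.
\item Every point lies in at most $C_0:=6(8d+2)^d$ of the halos $Q^+$, $Q\in\cI$.
\item $\sum_{Q\in\cI}\lambda_Q^{-(d-1)/2}=\tO\big(\alpha^{-d/2}+\alpha^{-(d-1)/2}\rho^{-(d-1)/4}\big)$.
\end{enumerate}
\end{lemma}

\subsection{The refinement protocol}

\begin{algorithm}[ht]
\caption{One-round LDP refinement}\label{alg:refine}
\begin{algorithmic}[1]
\Require Parameters $\eps,\alpha,\delta,\beta$, a pilot $g\ge0$, and $n$ users.
\State Construct the tilings of Section~\ref{sec:plates}.
\State Divide the users equally among the tuples $(\text{frame},j,w,\lambda,i)$ with $0\le i\le d$. Divide each share equally among the vectors $v\in\Theta_\lambda$.
\State Each group runs Lemma~\ref{lem:oracle} on the $i$th probes of its tiling, with $\beta$ split equally among the groups. Let $\tau_Q$ be the resulting error bound for the probes of $Q$.
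\For{each plate $Q$}
\State Let $m_i$ be the estimate of $P(Q_i)$ minus $\tau_Q$.
\State If $0<\max_im_i\le30\min_im_i$, \emph{accept} $Q$ and find the log-affine $\ell_Q$ with $\ell_Q(Q_i)=m_i$.
\EndFor
\State Cut the accepted plates into cells $Z$ by all their facet hyperplanes and a grid of mesh $\alpha^3$.
\State With variables $u_Q$ and $\omega_{Q,Z}$ for accepted $Q$ and cells $Z\subseteq Q$, define $\hat g=\sum_Q\omega_{Q,Z}\inf_Z\ell_Q$ on each cell $Z$, and $\hat g=0$ elsewhere. Maximize $\int\hat g$ to within $\alpha$, subject to
\[
0\le\omega_{Q,Z}\le u_Q,\qquad\sum\nolimits_Q\omega_{Q,Z}\le1,\qquad\sum\nolimits_Qu_Q\mathbf 1_{Q^+}\le C_0\ \text{ everywhere}.
\]
\State \Return $\hat g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[One-round refinement]\label{thm:refine}
Algorithm~\ref{alg:refine} is non-interactive and $\eps$-LDP. Suppose that $n$ is at least $\log(e/\beta)$ times the quantity \eqref{eq:step}. Then, with probability at least $1-\beta$, every $f\in\cL$ satisfies
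\[
\|\hat g-f\|_1\le C_1\|P-f\|_1+L^{C_2}\big(\alpha+\rho\|g-f\|_1\big).
\]
Here $C_1$ depends only on $d$, and $C_2$ is a constant.
\end{theorem}

If $P$ is log-concave, Lemma~\ref{lem:compare} shows that each $\ell_Q$ lies below its density on $Q$. Lemma~\ref{lem:cover} shows that these minorants capture almost all the mass, so their pointwise maximum would already be accurate. For general $P$, a little misplaced mass could corrupt many overlapping plates. The last constraint of the linear program prevents this, by limiting how often any point is used as evidence. Appendix~\ref{app:refine} gives the proof.

\section{Efficient LDP agnostic learner with $r$ rounds}\label{sec:learner}

We now iterate the refinement. Running time is measured in the real-arithmetic model of~\cite{AAS26}.

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,1)$. There is an $r$-round $\eps$-LDP $(C_d,\alpha,\beta)$-agnostic learner for $\cL$ with
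\[
n=\tO\big(\eps^{-2}\alpha^{-\kappa(d,r)}\log(e/\beta)\big)
\]
users, where $C_d$ depends only on $d$. Each user sends one message of $O(\log(2/\alpha))$ bits, and no public coins are used. The running time is $n\cdot\operatorname{poly}(1/\alpha)$.
\end{theorem}

\begin{proof}
Let $\alpha_*>0$ be small, and put $\alpha_t=\alpha_*^{(1-q^t)/(1-q^r)}$, so that $\alpha_0=1$ and $\alpha_r=\alpha_*$. Start from $g_0=0$. In round $t$, run Algorithm~\ref{alg:refine} on fresh users with accuracy $\alpha_t$, $\delta=\alpha_{t-1}$, pilot $g_{t-1}$ and failure probability $\beta/r$. Call the output $g_t$.

Since $\frac{d-1}2(1-q)=(d+1)q$, we have
\begin{equation}\label{eq:identity}
(d+1)(1-q^t)+\tfrac{d-1}2(q^{t-1}-q^t)=d+1 .
\end{equation}
Hence $\alpha_t^{-(d+1)}(\alpha_{t-1}/\alpha_t)^{(d-1)/2}=\alpha_*^{-(d+1)/(1-q^r)}$ for every $t$. In each round, \eqref{eq:step} is therefore at most $2\eps^{-2}\alpha_*^{-\kappa(d,r)}$.

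Let $M=\log^{C_2}(1/\alpha_*)$. Each ratio $\alpha_t/\alpha_{t-1}$ is a fixed positive power of $\alpha_*$, so it is at most $1/(2M)$ when $\alpha_*$ is small. We have $\|g_0-f\|_1=\alpha_0$. With probability at least $1-\beta$, Theorem~\ref{thm:refine} and induction give
\[
\|g_t-f\|_1\le2C_1\|P-f\|_1+(2M)^t\alpha_t\qquad\text{for all }f\in\cL\text{ and }t\le r.
\]
Choose $\alpha_*=\widetilde\Theta(\alpha)$ small enough that $(2M)^r\alpha_*\le\alpha$. Output $\widehat P=g_r/\int g_r$, or any density if $\int g_r=0$. Normalization at most doubles the distance to $f$, so $\dtv(\widehat P,P)\le(4C_1+1)\dtv(f,P)+\alpha$.

Each round has $\operatorname{poly}(1/\alpha)$ plates. In fixed dimension, the hyperplane arrangements of the plates and halos have polynomial size and can be built in polynomial time. The linear program thus has polynomially many variables and distinct constraints. Its constraints are integral, and its objective can be rounded within the allowed error. Each $g_t$ is constant on polynomially many polytopes, so the next tilts are computed from polytope volumes. Privacy and message length follow from Lemma~\ref{lem:oracle}.
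\end{proof}

In the realizable case $P=f$, the output can also be made log-concave. Appendix~\ref{app:refine} then gives $g_r\le f$. The least log-concave majorant of $g_r$ lies between $g_r$ and $f$, and it is computed by a convex hull in $\R^{d+1}$.

\section{Lower bound for $r$-round protocols}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $d\ge2$ and $r\ge1$ there is $c>0$ with the following property. Let $\alpha\le c$. If an $r$-round $\eps$-LDP protocol learns every isotropic log-concave density on $\R^d$ to total variation distance $\alpha$ with probability at least $0.9$, then
\[
n\ge c\,\eps^{-2}\alpha^{-\kappa(d,r)}.
\]
By rescaling, the same bound holds for every class $\cL_d(R,\sigma_{\min},\sigma_{\max})$.
\end{theorem}

The hard densities are supported above a randomly perturbed paraboloid. For scales $1=\delta_0\gg\delta_1\gg\dots\gg\delta_r$, each patch of width $\sqrt{\delta_t}$ is shifted and tilted at random, which moves it by about $\delta_t$. Such a displacement alone would be easy to detect, because it changes the mass near the patch. We hide it by adjusting the density in a layer of thickness $O(\delta_t)$, so that the first several moments along every vertical line stay the same. The density remains log-concave.

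A test function can then see the displacement only if it is aligned with the patch. The right alignment is set by the random tilt at the previous scale. As a result, $t$ rounds reveal little about the displacement of any given patch at scale $\delta_t$, and $r$ rounds leave an error of order $\delta_r$. Appendix~\ref{app:lower} gives the proof.

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system, starting from~\cite{AAS26}.

\appendix

\section{Proof of the covering lemma from section~\ref{sec:refine}}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Throughout, $o(1)$ refers to $\alpha\to0$, uniformly in $f$, $g$ and $\delta$. By Lemma~\ref{lem:env}, the set $\{V\le J+1\}$ lies in $\{|x|\le\Lambda\}$, and $\{V>J\}$ has $f$-mass $\tO(\alpha)$. Discard the latter set.

Give each remaining point $x$ the \emph{type} $(\Omega,j)$, where $\Omega$ is its grid cube and $j=\max\{j_0,\lceil V(x)\rceil\}$. There are $\tO(1)$ types, and $f=O(e^{-j})$ on the points of type $(\Omega,j)$.

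Fix a type and use the frame $(\Omega_0,\Omega)$, where $\Omega_0$ contains the mean of $f$. Put $Y_l=[-lb,lb]^{d-1}$. By the choice of $b$, we have $V\le j_0$ on $Y_4\times[-4b,4b]$. A point $(y,z)$ of our type has $|y|\le b/2$ and $z\ge-b/2$, so $y$ lies in a column.

\medskip\noindent\textbf{Step 1: the edge and its tilts.}
For $y\in Y_4$ and $t\in[j,j+1]$, let $u_t(y)=\sup\{z:V(y,z)\le t\}$. This function is concave in $y$ and takes values in $[0,2\Lambda]$. By Fubini's theorem,
\[
U:=U[f]=\int_j^{j+1}u_t\,dt\qquad\text{on }Y_4 .
\]
Thus $U$ is concave on $Y_4$, it is $O(L)$-Lipschitz on $Y_3$, and $u_j\le U\le u_{j+1}$. The \emph{depth} of a point $(y,z)$ is $U(y)-z$. Points of our type have depth in $[0,3\Lambda]$.

Let $D=4d^2$. For a column $A$, let $\theta_A$ be the average of $\nabla U$ over $A$, and let
\[
e_A=\sup\big\{|U(y')-U(y)-\langle\theta_A,y'-y\rangle|:\ y\in A,\ \|y'-y\|_\infty\le Dh\big\}.
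\]
Take any $y_0\in A$ and put $m=\sum_i|\Delta_{D'he_i}U(y_0)|$, where $D'=d(D+1)$. By Lemma~\ref{lem:diff}(1), some affine function exceeds $U$ by an amount in $[0,m]$ at all the points $y,y'$ above. Averaging derivatives over $A$ shows that its slope is within $m/h$ of $\theta_A$ in each coordinate. Hence $e_A=O(m)$. The second differences of $U$ have constant sign, so integrating over $y_0$ with Lemma~\ref{lem:diff}(2) gives
\begin{equation}\label{eq:eA}
\sum_A|A|\,e_A=O(L\alpha).
\end{equation}

The integrand defining $U[g]$ is an $e^{j+1}$-Lipschitz function of the value of $g$. Therefore $\int|U[g]-U|\le e^{j+1}\|g-f\|_1$. By concavity, the quotient $(U(y+He_i)-U(y))/H$ is within $|\Delta_{He_i}U(y)|/H$ of $\partial_iU(y)$. Clipping cannot increase the error, because $\|\theta_A\|_\infty\le L^2$. Using Lemma~\ref{lem:diff}(2) again, we get
\[
\sum_A|A|\,\|\hat\theta_A-\theta_A\|_\infty=O\big(LH+e^j\|g-f\|_1/H\big).
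\]

Let $\alpha_A$ be the least dyadic number that is at least $\alpha+e_A+h\sqrt\rho\,\|\hat\theta_A-\theta_A\|_\infty$. Then $\alpha_A=O(L^2h)$. Since $h\sqrt\rho\,H=b\alpha$ and $h\sqrt\rho/H=\rho/b$,
\begin{equation}\label{eq:alphaA}
e^{-j}\sum_A|A|\,\alpha_A=O\big(L\alpha+\rho\|g-f\|_1\big).
\end{equation}

\noindent\textbf{Step 2: choosing the plates.}
Let $k_0$ be the least dyadic number that is at least $4(D+1)$. Over each column $A$, discard the points of our type whose depth is less than $k_0^2\alpha_A$. By \eqref{eq:alphaA}, their total $f$-mass is $\tO(\alpha+\rho\|g-f\|_1)$.

A retained point $x=(y,z)$ with $y\in A$ has depth $s\in[k^2\alpha_A,4k^2\alpha_A)$ for a unique dyadic $k\ge k_0$. Put $w=k\alpha_A$, and let $\lambda$ be the largest dyadic number not exceeding $\min\{1,k\sqrt\rho\}$. Then
\[
k\le\sqrt{3\Lambda/\alpha},\qquad\alpha\le w\le\sqrt{3\Lambda\alpha_A}=o(1),\qquad\alpha\le\lambda\le1 .
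\]
By \eqref{eq:net}, we can fix $v\in\Theta_\lambda$, depending only on the type, $A$ and $k$, such that $\theta=\hat\theta_A+v$ satisfies
\begin{equation}\label{eq:tilt}
h\|\theta-\theta_A\|_\infty\le w .
\end{equation}
Let $Q_x$ be the plate of this tiling that contains $x$. Define
\[
v_i=Dh\,(e_i,\theta_{A,i})\ \ (i<d),\qquad v_d=(0,Dw),\qquad X_x=x+\operatorname{conv}\{\pm v_1,\dots,\pm v_d\}.
\]
A point of $Q_x^+$ has the form $x+Tu$ with $\|u\|_\infty\le2d+1$. By \eqref{eq:tilt}, the coefficients of $Tu$ in the basis $(v_i)$ have absolute sum at most $(2d-1)(2d+1)/D\le1$. Thus $Q_x^+\subseteq X_x$. The set $X_x$ has diameter $o(1)$. On it, the depth differs from $s$ by at most $e_A+Dw\le s/4$.

\medskip\noindent\textbf{Step 3: flatness.}
Since $V+j_0+1\ge1$, the function $\psi=(V+j_0+1)^2$ is convex. Set $\eta(x)=\sum_{i\le d}\Delta_{v_i}\psi(x)$. Let $\cG$ consist of the retained points, of all types, with $\eta(x)\le1$. We have
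\[
\Delta_v\psi(x)=2(V(x)+j_0+1)\,\Delta_vV(x)+(V(x+v)-V(x))^2+(V(x-v)-V(x))^2 .
\]
For $x\in\cG$ it follows that $\sum_i\Delta_{v_i}V(x)\le\eta(x)$ and $V(x\pm v_i)\le V(x)+1$. Convexity gives $V\le V(x)+1$ on $X_x$. Because $X_x$ is symmetric about $x$, convexity also gives $V\ge V(x)-1$ there. Together with Lemma~\ref{lem:diff}(1), this proves \textbf{(1)}.

\medskip\noindent\textbf{Step 4: the integral of $f\eta$.}
We have $V\le j+1$, and so $\psi=O(L^2)$, on the region $\{y\in Y_4,\ -4b\le z<U(y)\}$. For $s\in[\alpha,3\Lambda]$, let $K_s$ be the set of points with $y\in Y_2$, $z\ge-2b$ and depth at least $s/2$. Around each point of $K_s$, a ball of radius $\Omega(s/L)$ lies in that region. The subgradients of $\psi$ on $K_s$ therefore have norm at most $M_s=O(L^3/s)$.

Let $\psi_s$ be the supremum of the affine minorants of $\psi$ whose slopes have norm at most $M_s$. It is convex and $M_s$-Lipschitz on $\R^d$, and it equals $\psi$ on $K_s$.

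First let $i<d$. The function $G_s(y)=\psi_s(y,U(y)-s)$ is $O(LM_s)$-Lipschitz on $Y_2$. For every column $A$ and every $y\in A$, the definition of $e_A$ gives
\[
0\le\Delta_{v_i}\psi_s(y,U(y)-s)\le\Delta_{Dhe_i}G_s(y)+2M_se_A .
\]
The union of the columns is a box. By Lemma~\ref{lem:diff}(2) and \eqref{eq:eA}, the integral of the right side over this box is $\tO(\alpha/s)$. A retained point $x$ of depth $s$ has $X_x\subseteq K_s$, so $\Delta_{v_i}\psi(x)=\Delta_{v_i}\psi_s(x)$. Integrating over $s\in[\alpha,3\Lambda]$ shows that $\Delta_{v_i}\psi$ has integral $\tO(\alpha)$ over the retained points of our type.

Now let $i=d$, and fix $y\in A$ and $k$. The values $z\ge-b$ with depth in $[k^2\alpha_A,4k^2\alpha_A)$ form an interval. On its $Dw$-neighborhood, $\psi(y,\cdot)$ is convex and $O(L^3/(k^2\alpha_A))$-Lipschitz. By Lemma~\ref{lem:diff}(2), the integral of $\Delta_{v_d}\psi$ over the interval is
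\[
O\big(L^3w^2/(k^2\alpha_A)\big)=O(L^3\alpha_A).
\]
There are $O(L)$ values of $k$. Using $f=O(e^{-j})$ and \eqref{eq:alphaA}, we conclude that $f\eta$ has integral $\tO(\alpha+\rho\|g-f\|_1)$ over the retained points of our type. This also bounds the $f$-mass of the retained points with $\eta>1$. Summing over types proves \textbf{(2)}.

\medskip\noindent\textbf{Step 5: overlap and cost.}
Fix a point $x'$, and suppose that $x'\in Q_x^+$ with $x\in\cG$. Since $|x-x'|=o(1)$, there are at most $2^d$ choices for $\Omega$. By (1), there are at most $3$ choices for $j$. Given these, there are at most $(4d+1)^{d-1}$ choices for $A$. The depth of $x'$ lies in $[\frac34k^2\alpha_A,5k^2\alpha_A)$, which leaves at most $2$ choices for $k$. The tiling is now determined, and at most $4d+1$ of its plates over $A$ have $x'$ in their halos. This proves \textbf{(3)}.

Finally, fix the type, $A$ and $k$. By \eqref{eq:tilt} and the definition of $e_A$, the quantity $z-\langle\theta,y\rangle$ ranges over an interval of length $O(kw)$ on the corresponding points. So $O(k)$ plates are used. Their contribution to the sum in (4) is
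\[
O\big(k\max\{1,(k\sqrt\rho)^{-(d-1)/2}\}\big)=\tO\big(\alpha^{-1/2}+\rho^{-(d-1)/4}\big).
\]
Indeed, for $k\ge\rho^{-1/2}$ the expression is $O(k)$. For $1\le k\le\rho^{-1/2}$ it is a monomial in $k$, which is largest at an endpoint, and $\rho^{-1/2}\le\alpha^{-1/2}$. There are $O(\alpha^{-(d-1)/2})$ columns and $\tO(1)$ choices of type and $k$. This proves \textbf{(4)}.
\end{proof}

\section{Proof of the refinement theorem from section~\ref{sec:refine}}\label{app:refine}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Each user takes part in one instance of Lemma~\ref{lem:oracle}, which gives privacy. There are $\tO(1)$ tuples $(\text{frame},j,w,\lambda,i)$. A group of precision $\lambda$ thus has at least $n\lambda^{d-1}/L^{O(1)}$ users, and rounding is harmless because $n\ge\alpha^{-(d+2)}$. Hence
\[
\tau_Q=\tO\Big(\lambda_Q^{-(d-1)/2}\sqrt{\log(e/\beta)/(n\eps^2)}\Big).
\]
With probability at least $1-\beta$, all probes satisfy $P(Q_i)-2\tau_Q\le m_i\le P(Q_i)$. Condition on this event. Fix $f\in\cL$, and let $\nu=|P-f|$, a measure of total mass $\|P-f\|_1$.

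\medskip\noindent\textbf{The output exceeds $f$ by little.}
For an accepted plate $Q$, let $\gamma=\min\{1,\nu(Q^+)/\min_im_i\}$. Then $f(Q_i)\ge(1-\gamma)m_i$ for all $i$. By Lemma~\ref{lem:compare}, $f\ge(1-\gamma)\ell_Q$ on $Q$, and so
\[
\int_Q(\ell_Q-f)_+\le\gamma\max_im_i\le30\,\nu(Q^+).
\]
The first two constraints of the program give $(\hat g-f)_+\le\sum_Qu_Q\mathbf 1_Q(\ell_Q-f)_+$. The third then gives
\begin{equation}\label{eq:sound}
\int(\hat g-f)_+\le30\sum_Qu_Q\,\nu(Q^+)\le30C_0\|P-f\|_1 .
\end{equation}

\noindent\textbf{The output has almost full mass.}
Take $\cG$ and $\cI$ from Lemma~\ref{lem:cover}. Set $u_Q=1$ for the accepted plates in $\cI$, and $u_Q=0$ for all others. On each cell covered by one of these plates, put weight $1$ on the plate with the largest $\inf_Z\ell_Q$. This solution is feasible by Lemma~\ref{lem:cover}(3). Let $g^*$ be the function it defines.

Let $x\in\cG$, $Q=Q_x$ and $\gamma_Q=e^2(2\tau_Q+\nu(Q^+))/f(Q)$. By Lemma~\ref{lem:cover}(1), the masses $f(Q),f(Q_0),\dots,f(Q_d)$ are within a factor $e^2$ of one another. Therefore $|m_i-f(Q_i)|\le\gamma_Qf(Q_i)$.

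Suppose that $\gamma_Q\le\frac12$. Then $Q$ is accepted, since $3e^2<30$. With $\ell$ as in Lemma~\ref{lem:cover}(1), we have $\ell_Q(Q_i)\ge(1-\gamma_Q)e^{-\eta(x)}\ell(Q_i)$ for all $i$. Applying Lemma~\ref{lem:compare} to the log-concave function $\ell_Q$ gives
\[
\ell_Q(x)\ge(1-\gamma_Q)e^{-\eta(x)}f(x).
\]
For an accepted plate, $\log\ell_Q$ has slope $O(\|T^{-1}\|)=O(L^2/\alpha)$, so it varies by at most $\alpha$ on a cell. For almost every $x\in\cG$ we obtain
\[
g^*(x)\ge\big(1-2\gamma_{Q_x}-\eta(x)-\alpha\big)f(x).
\]
This inequality holds trivially when $\gamma_{Q_x}>\frac12$. Integrating it yields
\[
1-\int g^*\le f(\R^d\setminus\cG)+\int_\cG f\eta+\alpha+2e^2\sum_{Q\in\cI}\big(2\tau_Q+\nu(Q^+)\big).
\]
By Lemma~\ref{lem:cover}(4) and the assumption on $n$, we have $\sum_{Q\in\cI}\tau_Q=\tO(\alpha)$. Parts (2) and (3) bound the other terms. Since $\int\hat g\ge\int g^*-\alpha$,
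\begin{equation}\label{eq:complete}
1-\int\hat g\le2e^2C_0\|P-f\|_1+\tO\big(\alpha+\rho\|g-f\|_1\big).
\end{equation}
The theorem follows from \eqref{eq:sound}, \eqref{eq:complete} and the identity $\|\hat g-f\|_1=1-\int\hat g+2\int(\hat g-f)_+$.
\end{proof}

\section{Proof of the lower bound from section~\ref{sec:lower}}\label{app:lower}

The notation here is independent of Section~\ref{sec:refine}. Fix a protocol as in Theorem~\ref{thm:lower} and put $N=\max\{1,n\eps^2\}$. Constants $c,C$ depend only on $d$ and $r$. The constant $K$ is chosen last and is sufficiently large. It suffices to prove that
\begin{equation}\label{eq:goal}
\alpha\ge c\,(KN)^{-1/(d+2)}\qquad\text{and}\qquad\alpha\ge c\,(KN)^{-(1-q^r)/(d+1)} .
\end{equation}
For small $\alpha$ these force $N=n\eps^2$, and the theorem follows. In each of our two constructions, all densities have the same mean and covariance. A single affine map therefore makes them all isotropic, and it affects neither privacy nor total variation distance.

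\subsection{Information in a transcript}

Let $\sP^t_f$ be the law of the public coins and the first $t$ rounds when the points are i.i.d.\ from $f$. For densities $f$ and $f'$, let $I_u$ be the KL divergence between the conditional laws of round $u$ under $f$ and under $f'$. It is a function of the \emph{history}, meaning the coins and the rounds before $u$.

\begin{lemma}\label{lem:info}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item For each history there is a distribution $\Pi$ on functions $\varphi:\R^d\to[-1,1]$, not depending on $f$ or $f'$, such that $I_u\le Cn\eps^2\,\E_{\varphi\sim\Pi}\big(\int\varphi\,(f-f')\big)^2$.
\item For every $\eta>0$, \ $\dtv(\sP_f^t,\sP_{f'}^t)\le\sqrt\eta+\sP_f^{t-1}[I_1+\dots+I_t>\eta]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the coins and the points, the probability of a history is a product with one factor for each user. Given the history, the users' points are therefore independent, and so are their next messages.

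Fix a user. Let $\pi(x)$ be that user's factor, normalized so that $\pi(0)=1$. Let $\cM(o\mid x)$ be the probability of the next message $o$, and put $\pi_o(x)=\pi(x)\cM(o\mid x)/\cM(o\mid0)$ for the possible messages $o$. By privacy, $\pi$ and $\pi_o$ take values in $[e^{-\eps},e^\eps]$. Under $f$, the next message has law $\cM(o\mid0)\int\pi_of/\int\pi f$. Bounding KL by $\chi^2$, this user contributes at most
\[
C\Big(\int(\pi-1)(f-f')\Big)^2+C\sum_o\cM(o\mid0)\Big(\int(\pi_o-1)(f-f')\Big)^2 .
\]
Both $|\pi-1|$ and $|\pi_o-1|$ are at most $2\eps$. Summing over users proves (1).

For (2), let $\mathsf H$ be the process that generates round $u$ as under $f'$ when $I_1+\dots+I_u\le\eta$, and as under $f$ otherwise. The chain rule gives $\mathrm{KL}(\sP_f^t\|\mathsf H)\le\eta$. Moreover, $\mathsf H$ agrees with $\sP_{f'}^t$ on the event $F=\{I_1+\dots+I_t\le\eta\}$. By Pinsker's inequality, every event $S$ satisfies
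\[
\sP_f^t(S)\le\sP_f^t(F^c)+\sqrt\eta+\sP^t_{f'}(S\cap F).
\]
Finally, $F$ depends only on the coins and the first $t-1$ rounds.
\end{proof}

Let $f_\xi$ be a density indexed by a random vector $\xi$ with independent coordinates. Let $\xi^A$ be obtained by resampling coordinate $A$, and abbreviate $\sP^t_{f_\xi}$ to $\sP^t_\xi$.

\begin{lemma}[Assouad's method]\label{lem:assouad}
Let $\mathcal A$ be a finite set of coordinates, let $(S_A)_{A\in\mathcal A}$ be disjoint sets, and let $\tau>0$. Suppose that every $A\in\mathcal A$ satisfies
\[
\Pr\Big[\int_{S_A}|f_\xi-f_{\xi^A}|\ge2\tau\Big]\ge0.9\qquad\text{and}\qquad\E\,\dtv(\sP^r_\xi,\sP^r_{\xi^A})\le0.1 .
\]
Then $\|\widehat P-f_\xi\|_1\ge\tau|\mathcal A|/5$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Say that the output is \emph{correct on $A$ for $\xi$} if $|\widehat P-f_\xi|(S_A)<\tau$. When the separation event holds, no output is correct for both $\xi$ and $\xi^A$. These two vectors have the same law, so twice the probability of being correct on $A$ is at most $1+0.1+0.1$. The fraction of $A\in\mathcal A$ on which the output is incorrect thus has mean at least $0.4$. It is therefore at least $0.2$ with probability at least $1/4$.
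\end{proof}

\subsection{The exponent $d+2$}

This part is the standard bump construction. Let $h$ be the largest dyadic number not exceeding $(KN)^{-1/(2d+4)}$. Partition $[0,1]^d$ into cubes $A$ of side $h$, with centers $x_A$. Fix a nonzero smooth function $b$, compactly supported in $(-\frac12,\frac12)^d$ and orthogonal to all polynomials of degree at most $2$. For $\xi_A$ uniform on $[-1,1]$, let
\[
f_\xi(x)\ \propto\ 2d-|x|^2+ch^2\sum_A\xi_A\,b\Big(\frac{x-x_A}h\Big),\qquad x\in[0,1]^d .
\]
For small $c$ this function is positive and concave, hence log-concave. Its normalizer, mean and covariance do not depend on $\xi$.

Changing $\xi_A$ to $\xi_A'$ changes the density only on $A$, by $\Theta(h^{d+2}|\xi_A-\xi_A'|)$ in $L_1$. We have $|\xi_A-\xi_A'|\ge0.1$ with probability at least $0.9$. By Lemma~\ref{lem:info}(1) and the chain rule, the two transcript laws have KL divergence at most $CNh^{2d+4}\le C/K$. Lemma~\ref{lem:assouad} now gives $\alpha\ge ch^2$, which is the first bound in \eqref{eq:goal}.

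\subsection{Nested edges with matching moments}

For $0\le t\le r+1$, let $\delta_t$ be the largest integer power of $4$ not exceeding $(KN)^{-(1-q^t)/(d+1)}$. Then $\delta_0=1$. For large $K$, the ratios $\rho_t=\delta_{t+1}/\delta_t$ are at most $1/16$. By \eqref{eq:identity},
\begin{equation}\label{eq:scales}
N\,\delta_t^{d+1}\rho_{t-1}^{(d-1)/2}\le C/K\qquad(1\le t\le r).
\end{equation}

\paragraph{Vertical profiles.}
Fix a smooth, concave, nondecreasing function $\Phi:\R\to\R$ that is affine on $(-\infty,1]$, equals $1$ on $[4,\infty)$, has $\Phi''<0$ on $(1,4)$, and satisfies $\Phi(-1)\ge\frac12$. Let $m=r+d+1$. Fix smooth functions $b_0,\dots,b_{m-1}$, compactly supported in $(2,3)$, with $\int s^lb_k(s)\,ds=\mathbf 1\{k=l\}$ for $0\le k,l<m$.

The unperturbed profiles are $F^0_{r+1}(s)=\mathbf 1\{s\ge0\}$ and $F_t^0(s)=\Phi(s)F^0_{t+1}(s/\rho_t)$. Each $F_t^0$ is the distribution function of a random variable $S_t\in[0,4]$. Define
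\[
c_{t,k}(a)=\int s^k\big(F_t^0(s+a)-F_t^0(s)\big)\,ds=\E\int_{S_t-a}^{S_t}s^k\,ds,\qquad
\Phi_t(s,a)=\Phi(s)+\sum_{k<m}c_{t,k}(a)\,b_k(s).
\]
Each $c_{t,k}$ is a polynomial that vanishes at $0$ and has coefficients bounded by $C$. We only use values $|a|\le\frac12$ small enough that $\frac14\le\Phi_t(s,a)\le2$ for all $s\ge-1$.

Given such displacements $a_0,\dots,a_r$, let $F_{r+1}=F_{r+1}^0$ and
\[
F_t(s)=\Phi_t(s-a_t,a_t)\,F_{t+1}\big((s-a_t)/\rho_t\big).
\]
By downward induction, $F_t$ depends only on $a_t,\dots,a_r$, is bounded by $C$, vanishes for $s<-1$, and equals $1$ for $s\ge5$.

\begin{lemma}[Moment matching]\label{lem:moments}
The function $F_t-F_t^0$ is supported in $[-1,5]$ and is orthogonal to all polynomials of degree at most $d+t$.
\end{lemma}
\begin{proof}
The claim is trivial for $t=r+1$. Let $t\le r$. Since $F_{t+1}(s/\rho_t)=1$ on $[2,3]$,
\[
(F_t-F_t^0)(s+a_t)=\Phi(s)\,(F_{t+1}-F_{t+1}^0)(s/\rho_t)+\Big[F_t^0(s)-F_t^0(s+a_t)+\sum_kc_{t,k}(a_t)b_k(s)\Big].
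\]
By the definition of $c_{t,k}$, the bracket is orthogonal to all polynomials of degree at most $m-1=d+r$. The first term is supported in $[-1,1]$, where $\Phi$ is affine. By induction, it is orthogonal to all polynomials of degree at most $d+t$.
\end{proof}

\paragraph{The random density.}
For $0\le t\le r$, partition $A_0=[-\frac12,\frac12)^{d-1}$ into \emph{$t$-cells} of side $\sqrt{\delta_t}$. The \emph{core} of a cell is the concentric cube of half the side. For $t<r$, the core of a $t$-cell is a union of $(t+1)$-cells. Fix a smooth function $\chi$, compactly supported in $(-\frac12,\frac12)^{d-1}$ and equal to $1$ on $[-\frac14,\frac14]^{d-1}$.

Each cell $A$, with center $y_A$, receives an independent uniform vector $\xi_A\in[-1,1]^d$. Let $\gamma>0$ be a small constant, independent of $K$. On a $t$-cell $A$, define
\[
a_t(y)=\gamma\,\chi(\bar y)\,\langle\xi_A,(1,\bar y)\rangle,\qquad\bar y=(y-y_A)/\sqrt{\delta_t}.
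\]
The function $a_t$ is smooth, and
\begin{equation}\label{eq:abounds}
|a_t|\le C\gamma,\qquad|\nabla a_t|\le C\gamma/\sqrt{\delta_t},\qquad\|\nabla^2a_t\|\le C\gamma/\delta_t .
\end{equation}
Put $U_0(y)=|y|^2$ and $U_{t+1}=U_t+\delta_ta_t$. For $y\in A_0$ and $z\le d+5$, define
\begin{equation}\label{eq:hard}
f_\xi(y,z)=\frac1Z\,F_0(z-U_0(y))=\frac1Z\,\mathbf 1\{z\ge U_{r+1}(y)\}\prod_{t=0}^r\Phi_t\Big(\frac{z-U_{t+1}(y)}{\delta_t},\,a_t(y)\Big),
\end{equation}
and let $f_\xi=0$ elsewhere. Here $F_0$ uses the displacements $a_t(y)$, and $Z$ is the normalizer.

\begin{lemma}\label{lem:lc}
For small $\gamma$, every $f_\xi$ is log-concave and lies between $c$ and $C$ on its support. The normalizer, mean and covariance do not depend on $\xi$.
\end{lemma}
\begin{proof}
The last assertion follows from Lemma~\ref{lem:moments} with $t=0$, applied on each vertical line. On the support, the first argument of each $\Phi_t$ is at least $-1$. Each factor therefore lies in $[\frac14,2]$, and $Z=\Theta(1)$.

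By \eqref{eq:abounds}, $\nabla^2U_t\succeq I$ for all $t$ when $\gamma$ is small. So the support is convex, and each function $S=(z-U_{t+1}(y))/\delta_t$ is concave. It remains to show that each factor $\Phi_t(S,a_t)$ is concave.

Where $S\notin[2,3]$, the factor is $\Phi(S)$. Its Hessian is negative semidefinite because $\Phi$ is concave and nondecreasing. Where $S\in[2,3]$, we have $\partial_s\Phi_t\ge c$ and $\partial_s^2\Phi_t\le-c$ for small $\gamma$. Differentiate along a line with direction $(v,v')\in\R^{d-1}\times\R$, and put $\nu=|v|/\sqrt{\delta_t}$. Then $\ddot S\le-\nu^2$, $|\dot a_t|\le C\gamma\nu$ and $|\ddot a_t|\le C\gamma\nu^2$. The second derivative of the factor is
\[
\partial_s^2\Phi_t\,\dot S^2+\partial_s\Phi_t\,\ddot S+2\partial_s\partial_a\Phi_t\,\dot S\dot a_t+\partial_a^2\Phi_t\,\dot a_t^2+\partial_a\Phi_t\,\ddot a_t\le(-c+C\gamma)(\dot S^2+\nu^2),
\]
which is nonpositive for small $\gamma$.
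\end{proof}

From now on $\gamma$ is fixed, and constants may depend on it.

\subsection{A random tilt hides the next scale}

A \emph{chain} is a sequence $A_0\supset A_1\supset\dots\supset A_r$ in which each $A_t$ with $t\ge1$ is a $t$-cell contained in the core of $A_{t-1}$.

\begin{lemma}\label{lem:radon}
Fix a chain, an index $1\le t\le r$, and a function $\varphi:\R^d\to[-1,1]$. Let $\xi$ and $\xi'$ differ only in coordinate $A_t$. Hold all their coordinates fixed, except for the common coordinate $\xi_{A_{t-1}}$, which is uniform. Then
\[
\E\Big(\int\varphi\,(f_\xi-f_{\xi'})\Big)^2\le C\,\delta_t^{d+1}\rho_{t-1}^{(d-1)/2}.
\]
\end{lemma}
\begin{proof}
The two densities have the same $U_0,\dots,U_t$. They differ only where $y\in A_t$ and $|z-U_t(y)|\le5\delta_t$. In that region $|z-U_{t-1}(y)|\le\delta_{t-1}$, and the factor with index $t-1$ in \eqref{eq:hard} equals $\Phi((z-U_t(y))/\delta_{t-1})$. Hence, for $y\in A_t$,
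\[
(f_\xi-f_{\xi'})(y,z)=W(y,z)\,G(y,z-U_t(y)),\qquad G(y,s)=\Phi(s/\delta_{t-1})\,(F_t-\widetilde F_t)(s/\delta_t).
\]
Here $F_t$ and $\widetilde F_t$ are the profiles at $y$ under $\xi$ and $\xi'$. The function $W$ is $1/Z$ times the product of the factors with indices at most $t-2$. Neither $W$ nor $G$ depends on $\xi_{A_{t-1}}$.

The function $G(y,\cdot)$ is bounded and supported in $[-5\delta_t,5\delta_t]$, where $\Phi(s/\delta_{t-1})$ is affine. By Lemma~\ref{lem:moments}, it is orthogonal to all polynomials of degree at most $d$. Let a hat denote the Fourier transform in $s$. Taylor expansion gives $|\widehat G(y,\omega)|\le C\delta_t\min\{1,|\delta_t\omega|\}^{d}$, and so
\begin{equation}\label{eq:highpass}
|\widehat G(y,\omega)|^2\le C\,\delta_t^{d+1}|\omega|^{d-1}.
\end{equation}

Let $\psi(y,s)=(\varphi W)(y,U_{t-1}(y)+s)$ for $y\in A_t$ and $|s|\le\delta_{t-1}$, and let $\psi=0$ elsewhere. Since $W$ is bounded there,
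\[
\|\psi\|_2^2\le C\,\delta_t^{(d-1)/2}\delta_{t-1}.
\]
Because $A_t$ lies in the core of $A_{t-1}$, on $A_t$ we have
\[
U_t(y)-U_{t-1}(y)=\zeta+\langle\theta,y-y_{A_{t-1}}\rangle .
\]
Here $(\zeta,\theta)$ is uniform on the box $|\zeta|\le\gamma\delta_{t-1}$, $\|\theta\|_\infty\le\gamma\sqrt{\delta_{t-1}}$, which has volume $\Theta(\delta_{t-1}^{(d+1)/2})$. On this box, $\int\varphi\,(f_\xi-f_{\xi'})$ equals
\[
X(\zeta,\theta)=\int_{A_t}\int_\R\psi\big(y,\,s+\zeta+\langle\theta,y-y_{A_{t-1}}\rangle\big)\,G(y,s)\,ds\,dy .
\]
Use this formula to define $X$ on all of $\R^d$. Its Fourier transform in $\zeta$ is
\[
\int_{A_t}\widehat\psi(y,\omega)\,\overline{\widehat G(y,\omega)}\,e^{i\omega\langle\theta,\,y-y_{A_{t-1}}\rangle}\,dy .
\]
Apply Plancherel's theorem in $\zeta$, and then in the variable $\omega\theta\in\R^{d-1}$. By \eqref{eq:highpass},
\[
\int_{\R^d}X^2=(2\pi)^{d-2}\iint\frac{|\widehat\psi(y,\omega)|^2\,|\widehat G(y,\omega)|^2}{|\omega|^{d-1}}\,dy\,d\omega\le C\,\delta_t^{d+1}\|\psi\|_2^2 .
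\]
Dividing by the volume of the box proves the lemma.
\end{proof}

\subsection{Eliminating the rounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to prove the second bound in \eqref{eq:goal}. Fix a chain, and let
\[
T_t=\E\,\dtv\big(\sP^t_\xi,\sP^t_{\xi^{A_t}}\big).
\]
The public coins do not depend on the data, so $T_0=0$.

For $1\le t\le r$, let $\xi'=\xi^{A_t}$ and $\xi''=\xi^{A_{t-1}}$, with independent resamplings. Let $I=I_1+\dots+I_t$ be computed for the pair $(f_\xi,f_{\xi'})$. By Lemma~\ref{lem:info}(2) and the definition of $T_{t-1}$,
\[
T_t\le\sqrt\eta+\E\,\sP^{t-1}_\xi[I>\eta]\le\sqrt\eta+T_{t-1}+\E\,\sP^{t-1}_{\xi''}[I>\eta].
\]
In the last term, the history is generated from $\xi''$. Condition on $\xi''$, on $\xi'_{A_t}$, and on this history. This fixes the distributions $\Pi$ of Lemma~\ref{lem:info}(1) for rounds $1,\dots,t$. It also fixes every coordinate of $\xi$ and $\xi'$ except $\xi_{A_{t-1}}$, which is still uniform. By Lemma~\ref{lem:radon} and \eqref{eq:scales}, the conditional mean of $I$ is at most $C/K$. Markov's inequality gives
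\[
T_t\le T_{t-1}+\sqrt\eta+\frac C{K\eta}.
\]
Take $\eta=(20r)^{-2}$, and then take $K$ large enough that the last term is at most $1/(20r)$. We obtain $T_r\le0.1$.

Let $\mathcal A$ be the set of $r$-cells that end a chain. Their total volume is $2^{-r(d-1)}$. For $A\in\mathcal A$, let $S_A=A\times\R$. Resampling $\xi_A$ changes its first entry by at least $0.1$ with probability at least $0.9$. When this happens, the integral of $U_{r+1}$ over the core of $A$ changes by at least $c\delta_r|A|$. The supports of the two densities then differ inside $S_A$ by at least this volume. By Lemma~\ref{lem:lc},
\[
\int_{S_A}|f_\xi-f_{\xi^A}|\ge c\,\delta_r|A| .
\]
Lemma~\ref{lem:assouad} shows that the error is at least $c\delta_r$ with probability at least $1/4$. The protocol fails with probability at most $0.1$ on every $f_\xi$, so $\alpha\ge c\delta_r$. This is the second bound in \eqref{eq:goal}.
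\end{proof}

\end{document}
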